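# Short Proofs for Incentives Against Power Grabs

Claude

*Autonomous unpublished manuscript*

or Who Can Stop the Revolution in a Pooled Proof of Stake System

**Abstract**

In a pooled Proof-of-Stake (PoS) system, the operators in power can censor the transactions that would register their competitors. Kiayias, Koutsoupias and Stouka proposed a mechanism against this and analyzed it as a game between a pool leader and the pool's members. Their main theorem lists all pure Nash equilibria of one round, assuming that members earn positive rewards in the old pool and that some member strictly prefers the new one.

We prove this theorem, under the same assumptions, in two short paragraphs. The proof obtains necessity and sufficiency together by asking which players can stop the "revolution" on their own. The same question shortens the multi-round analysis. In particular, when rewards are nondecreasing in pool size and nonnegative for members, a single argument gives the authors' signaling equilibria for one pool, for two pools, and for longer horizons.

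# 1 Introduction

A PoS ledger that lets stakeholders delegate to pools remains decentralized only if the line-up of pools can change. Every such change is a transaction, however, and the current operators choose which transactions are recorded. *Can stakeholders bring in a new pool against the wishes of those who keep the ledger?*

Kiayias, Koutsoupias and Stouka [1] answer with a mechanism under which a censor loses the stake of those it censors. The evidence that it works is their description of the equilibria of the resulting game [1, Theorem 2], which we take as their main theorem and on which their multi-round analysis builds. Throughout, strategies are pure, and a joint strategy is a *Nash equilibrium* if no player gains by changing its own strategy alone.

*Our Results:* The model and the equilibria are those of [1]. Our contribution is the proofs, which use no result from [1] or elsewhere.

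(I) We prove the main theorem at full strength, under its two assumptions: old-pool rewards of members are positive, and some member strictly prefers the new pool (Theorem 1). The proof in [1], the only earlier one we know, is also elementary. It has four parts: it verifies each of two families of equilibria, and it excludes all other candidates by two arguments by contradiction. We write all utilities in one formula and read both families off it. No candidates have to be guessed, and no exclusion step remains.

(II) For non-adaptive play with nonnegative member rewards, we show that rounds of the censoring equilibrium followed by rounds of revolution equilibria are subgame perfect in the sense of [1] (Theorem 2). This is [1, Theorem 3], with its conditions imposed in every round of the second phase. Remark 1 shows that this proviso cannot simply be dropped.

(III) For adaptive play, with rewards nondecreasing in pool size and nonnegative for members, we prove one signaling theorem (Theorem 3). It contains [1, Theorems 4 and 6] and the extension to longer horizons that [1] states without proof. The original proofs list the deviations of each kind of player. We ask only whether the signal survives. We also prove the accompanying impossibility result [1, Theorem 5], with its hypotheses made explicit (Theorem 4).

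We remark that reading equilibria off the *pivotal* players is a standard idea in threshold public good games; see Palfrey and Rosenthal [2] and Chen, Tao and Yu [3]. Participation games of a related kind are studied for blockchains in [4]. Bounding a deviation round by round is likewise standard in repeated games [5]. The censorship of delegation transactions is already discussed in [6], and the more recent works [7, 8] study a different game, in which a coalition excludes other validators.

# 2 The Censorship Problem and the Anti-Censorship Mechanism

We recall the setting of [1]. A new pool is waiting to be registered, and the existing operators refuse to record it. In each round the ledger dissolves a random pool, whose members must then delegate again. A member may sign the new pool's registration into its delegation transaction, so that the two are accepted or rejected together. The leader must then either admit the competitor or do without that member's stake. Rejected transactions remain visible on the peer-to-peer network.

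Only the game below is needed in what follows. The liveness statement [1, Theorem 1] is separate from this game, and we do not treat it.

# 3 Single Round Game

The players are a leader $P$ and members $1,\dots,n$, with positive stakes $s_P,s_1,\dots,s_n$ that sum to $y$. For a set $R$ of members, let $s(R)=\sum_{i\in R}s_i$.

*Strategies of the players:* The leader chooses censor or notcensor. Each member chooses rebel, which attaches the registration, or capitulate, which does not. We write $R$ for the set of rebels. The *revolution* happens if the leader chooses notcensor and $R\neq\emptyset$.

*Utilities:* Let $u'_k$ be the reward of player $k$ once the new pool is registered, and let $u^k_x$ be its reward in the old pool when that pool holds stake $x$. The utility of every player $k$, the leader included, is

$$
U_k=\begin{cases}
u'_k & \text{if the revolution happens,}\\
0 & \text{if it does not and } k\in R,\\
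u^k_{\,y-s(R)} & \text{if it does not and } k\notin R.
\end{cases}\tag{1}
$$

This is the utility function of [1] with its seven cases merged. The remaining stake $y-s(R)$ is called $\alpha$ there. We count the leader's own stake in it, as the expressions $u_y$ and $u_{y-l}$ of [1] require.

**Theorem 1** (Main theorem; [1, Theorem 2]). *Assume that (i) $u^i_x>0$ for every member $i$ and every $x\ge s_i+s_P$, and (ii) $u'_i>u^i_y$ for some member $i$. The pure Nash equilibria are exactly the joint strategies of the following two types.*

- *Type A: the leader chooses* notcensor, *$R\ne\emptyset$, $u'_P\ge u^P_{y-s(R)}$, and if $R=\{i\}$ then $u'_i\ge u^i_y$.*
- *Type B: the leader chooses* censor *and $R=\emptyset$.*

*Proof.* Under censor, a member earns $0$ by rebelling and, by (i), more by capitulating. So no member wants to switch if and only if $R=\emptyset$, and then the leader's choice has no effect. This is type B.

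Under notcensor, member $i$ earns $u'_i$ if $R\neq\emptyset$ and $u^i_y$ if $R=\emptyset$, so (ii) rules out $R=\emptyset$. When $R\neq\emptyset$, a switch matters only if it stops the revolution. This can be done only by the leader, who would trade $u'_P$ for $u^P_{y-s(R)}$, or by a sole rebel $i$, who would trade $u'_i$ for $u^i_y$. Type A says precisely that neither trade is profitable. □

# 4 Extension to Multiple Rounds

The game now lasts $m$ rounds, and utilities add up over the rounds. Each round is scored by (1) until the revolution happens. From that round on, every player $k$ receives $u'_k$ per round. In this section the players fix all their choices in advance.

In parts of [1], a choice of rebel or notcensor must be repeated in all later rounds. Our results hold with or without this restriction: Theorems 2 and 3 guard against all deviations, and the deviations used in Theorem 4 obey it.

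**Definition 1** (following [1, Definitions 4 and 5]). *A non-adaptive joint strategy is* subgame perfect *if, for every $t$, its restriction to rounds $t,\dots,m$ is a Nash equilibrium of the game that starts in round $t$.*

**Theorem 2.** *Assume that $u^i_y\ge0$ for every member $i$, and let $0\le l\le m$. Every non-adaptive joint strategy that is of type B in rounds $1,\dots,l$ and of type A in each of the rounds $l+1,\dots,m$ is subgame perfect.*

*Proof.* Each restriction has the same form, so it suffices to show that a single deviator gains in no round. In the first $l$ rounds a revolution would take two deviators, so the deviator's reward is unchanged or drops from $u^i_y$ to $0$. In a later round it receives its $u'$ as before, unless the revolution has still not happened. In that case it has stopped the revolution in this very round, a trade that type A makes unprofitable. □

**Remark 1.** The statement of [1, Theorem 3] imposes the type A conditions only in round $l+1$, while its proof uses them in all later rounds. They carry over automatically if the set of rebels stays the same, or if it only grows and $u^P_x$ is nondecreasing in $x$.

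Without such a proviso the conclusion can fail. Take two members, all three stakes equal to $1$, and

$$u^i_x=1,\qquad u'_i=2,\qquad u'_P=u^P_3=u^P_2=1,\qquad u^P_1=2.$$

Let $m=3$ and $l=1$, with rebel sets $\emptyset,\{1\},\{1,2\}$ in the three rounds. Round 2 is of type A. Yet the leader earns $3$, and would earn $4$ by always censoring.

# 5 Adaptive Strategies

A player's choice may now depend on all earlier choices, including the censored ones. A member can therefore give up its reward in order to send a signal. We treat the one-pool and two-pool games of [1] together.

Fix $1\le r<m$. Call rounds $1,\dots,r$ *early* and the remaining rounds *late*. Pool 1, with leader $P_1$ and stake $y_1$, plays the early rounds. Pool 2, with leader $P_2$ and stake $y_2$, plays the late rounds. The two pools are either identical or disjoint. If they are disjoint, an idle player $k$ is paid as in [1]:

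- In pool 2, it receives $u^k_{y_2}$ in each early round.
- In pool 1, it receives $u^k_{y_1}$ in each late round before the revolution, and $u'_k$ from the revolution on.

*Strategies.* Fix a set $E$ of members of pool 1. We say that there is a *signal* if some member of $E$ rebels in every early round. As in [1], we consider two rules for the late rounds.

- $X$, for a member: rebel if there is a signal, and capitulate otherwise.
- $Y$, for the leader: notcensor if there is a signal, and censor otherwise.

**Theorem 3.** *Assume that $u^k_x$ is nondecreasing in $x$ for every player and nonnegative for every member. Consider a joint strategy of the following form.*

- *In the early rounds, whatever the history, $P_1$ censors, one member $i\in E$ rebels, and all other members of pool 1 capitulate.*
- *In the late rounds, $P_2$ plays $Y$, a set $F$ of at least two members of pool 2 play $X$, and the other members play arbitrary strategies.*

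*This joint strategy is a Nash equilibrium provided that*

$$
\text{(a) } u'_{P_1}\le u^{P_1}_{y_1-s_i},\qquad
\text{(b) } u'_{P_2}\ge u^{P_2}_{y_2-s(F)},\qquad
\text{(c) } (m-r)\,u'_i\ge m\,u^i_{y_1}.
$$

*Proof.* Without deviations, the revolution happens in round $r+1$. Let one player deviate.

If the signal disappears, the deviator is $i$ and every round is censored. So $i$ earns at most $m\,u^i_{y_1}$, which by (c) is at most its original utility $(m-r)u'_i$.

If the signal survives, the deviator gains in no round. In an early round, it can change its reward only by rebelling, which pays $0$, or, if it is $P_1$, by having allowed the revolution, which does not help by (a). In a late round, it receives its $u'$ as before, unless the revolution has still not happened. Since $|F|\geq 2$, someone in $F$ rebels, so in that case the deviator is $P_2$ and it is censoring all of $F$. It then earns at most $u^{P_2}_{y_2-s(F)}$, which is at most $u'_{P_2}$ by (b). □

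**The equilibria of [1].** For $m=2$ and $r=1$, condition (c) reads $u'_i\ge2u^i_{y_1}$. Taking one pool and $E$ equal to the set of all members gives [1, Theorem 4]. Taking two pools and $E=\{j:u'_j\ge2u^j_{y_1}\}$ gives [1, Theorem 6]. Taking one pool and general $m$ and $r$ gives the extension to multiple rounds announced in [1, Section 7].

**When the revolution cannot be avoided.** We finish with [1, Theorem 5]. In part (II) we state the nonnegativity of rewards, which is left implicit there. We also cover two readings of its hypothesis that the leader's strategy ends in notcensor.

**Theorem 4.** *Consider one pool and two rounds. Let $E$ be the set of all members, and let $F$ be the set of members that play $X$.*

*(I) Assume that $u^P_x$ is nondecreasing in $x$ and that $u'_P>u^P_{y-s(F)}$. In no Nash equilibrium does a member rebel in round 1 while the leader censors in both rounds.*

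*(II) Assume that, for some member $i$, $u^i_x$ is nonnegative and nondecreasing in $x$ and $u'_i>2u^i_y$. Consider a Nash equilibrium in which the leader chooses* notcensor *in round 2, either in the actual play or after every first round that contains a rebel. Then the revolution happens by round 2.*

*Proof.* For (I), consider such a play. Every member of $F$ rebels in round 2, so the leader earns at most $u^P_{y-s(F)}<u'_P$ in that round. If round 2 has a rebel, the leader gains by choosing notcensor there. Otherwise $F=\emptyset$, so $u'_P>u^P_y$, and the leader gains by choosing notcensor from round 1.

For (II), suppose that there is no revolution. If the leader actually chooses notcensor in round 2, then nobody rebels in that round, and $i$ gains by doing so because $u'_i>u^i_y$. Otherwise, the hypothesis on the leader shows that nobody rebelled in round 1, and that $i$ can force the revolution by rebelling in both rounds. This raises its utility from at most $2u^i_y$ to at least $u'_i$. □

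# References

[1] A. Kiayias, E. Koutsoupias, and A.-P. Stouka. Incentives against power grabs or how to engineer the revolution in a pooled proof of stake system. arXiv:2111.08562, 2021.

[2] T. R. Palfrey and H. Rosenthal. Participation and the provision of discrete public goods: a strategic analysis. *Journal of Public Economics*, 24(2):171–193, 1984.

[3] Y. Chen, B. Tao, and F.-Y. Yu. Cooperation in threshold public projects with binary actions. arXiv:2105.08572, 2021.

[4] P. Chaidos, A. Kiayias, and E. Markakis. Blockchain participation games. arXiv:2312.02769, 2023.

[5] D. Fudenberg and J. Tirole. *Game Theory*. MIT Press, 1991.

[6] L. Brünjes, A. Kiayias, E. Koutsoupias, and A.-P. Stouka. Reward sharing schemes for stake pools. arXiv:1807.11218, 2018.

[7] M. Yeo and H. Zhang. Rational censorship attack: breaking blockchain with a blackboard. arXiv:2507.01453, 2025.

[8] R. Jiang, M. Yeo, and L. Wen. A contribution to the critique of blockchain censorship. arXiv:2608.15640, 2026.
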